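# Connectivity versus Entropy: One Estimate for Both Sides of the Threshold

Claude

*Autonomous unpublished manuscript*

How much calculation does it take to show that a neuron needs more inputs than its environment has bits of entropy? Abu-Mostafa located this threshold with two separate calculations, one for each side. We obtain both sides from the expected value of a single polynomial. If a neuron reads $K$ of $N$ bits, and two environments of $h$ patterns each are chosen independently and uniformly, their expected distinguishability lies between $1-\lambda$ and $1/\sqrt{2\lambda}$, where $\lambda=h2^{-K}$. These bounds hold for every $N$ and imply the full theorem.

## 1 Introduction

A neuron that learns locally sees only a few bits of each training pattern. All it can learn about its environment is how often each setting of those bits occurs. The main theorem of Abu-Mostafa's study of connectivity and entropy, in Section 3 of the report [1] and also published as [2], says when these frequencies tell two random environments apart. In the limit, they do so perfectly if the connectivity per input bit exceeds the entropy per input bit, and not at all if it is smaller.

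The proof in [1] sorts the patterns into *cells* according to the bits the neuron sees, and treats the two cases separately. For high connectivity, it writes the probability of an empty cell as a product, bounds the product by a chain of inequalities, and truncates a double sum over the joint distribution of two counts. For low connectivity, it centers the counts, applies the triangle inequality, and estimates a variance from its diagonal and off-diagonal terms.

This is the only proof of the theorem that we have seen, but standard arguments can shorten it. The low-connectivity case is close to the leftover hash lemma [3,4], whose usual proof counts collisions. It is also close to the bound on the error of an empirical distribution in [5, Lemma 8], which rests on the binomial variance. The high-connectivity case can be based on the familiar fact that $h$ patterns occupy at most $h$ cells. A proof assembled from these pieces still consists of two unrelated arguments.

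The proof given here is one argument. If the two environments put $u$ and $v$ patterns in a cell, we consider

$$w=u+v-2uv .$$

This polynomial is a lower bound for $|u-v|$. When we add to it the number of ordered pairs that each environment has in the cell, it becomes exactly $(u-v)^2$. Its mean therefore controls $|u-v|$ from both sides. We need no empty-cell probability, no comparison with the uniform distribution, and no variance formula, and the two cases separate only when the limit is taken.

Some ingredients are not new. Working one cell at a time and using the inequality $E|X|\le\sqrt{E(X^2)}$ both come from [1]. Bounding a mean square by counting colliding pairs is the device of [3,4]. The simplification lies in making one quantity serve both cases. No result from these references is assumed.

## 2 Formal result

We use the model of [1]. Fix integers $N\ge1$, $0\le K\le N$ and $1\le h\le 2^N$. An *environment* is a set of $h$ patterns in $\{0,1\}^N$, and its entropy is $\log_2h$. The neuron reads the first $K$ bits of a pattern. For each $\mathbf a\in\{0,1\}^K$, the *cell* $\mathbf a$ consists of the patterns that begin with $\mathbf a$.

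Choose two environments $e_1,e_2$ independently, each uniformly among all sets of $h$ patterns. Let $n_i(\mathbf a)$ be the number of patterns of $e_i$ in the cell $\mathbf a$, and let $\nu_i(\mathbf a)=n_i(\mathbf a)/h$. The *distinguishability* of the two environments is

$$d(\nu_1,\nu_2)=\frac12\sum_{\mathbf a\in\{0,1\}^K}|\nu_1(\mathbf a)-\nu_2(\mathbf a)| ,$$

a number between 0 and 1. Write $\lambda=h2^{-K}$ for the average number of patterns that an environment puts in a cell.

**Theorem.** *For all $N,K,h$ as above,*

$$1-\lambda\;\le\;E\big(d(\nu_1,\nu_2)\big)\;\le\;\frac1{\sqrt{2\lambda}} .$$

*In particular, let $K=\alpha N$ and $h=2^{\beta N}$, where $\alpha=\alpha(N)\to\alpha_o$ and $\beta=\beta(N)\to\beta_o$ as $N\to\infty$.*

1. *If $\alpha_o>\beta_o$, then $E(d(\nu_1,\nu_2))\to1$.*
2. *If $\alpha_o<\beta_o$, then $E(d(\nu_1,\nu_2))\to0$.*

Parts 1 and 2 are the theorem of [1]. The proof there reaches the bounds $1-2\lambda$ and $\sqrt{2/\lambda}$ for large $N$, so both error terms are halved here. For example, when $K$ exceeds the entropy by 7 bits, the expected distinguishability is at least $127/128$. When $K$ falls 13 bits short, it is at most $1/128$.

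Before turning to the proof in the appendix, it helps to see why $w$ is the right quantity. When $\lambda$ is small, the counts $u$ and $v$ are almost always 0 or 1. On those values $w$ is the exclusive OR of $u$ and $v$, which equals $|u-v|$. Thus little is lost by replacing $|u-v|$ with $w$, and nothing is lost when $K=N$.

When $\lambda$ is large, the term $-2uv$ dominates $w$. It counts, with a minus sign, the ordered pairs in the cell that take one pattern from each environment. To pass from $w$ to $(u-v)^2$, we add the ordered pairs that take both patterns from the same environment. On average these are no more numerous than the pairs just subtracted. What remains of the mean square is at most the mean of $u+v$, so the difference of the counts is of order at most $\sqrt\lambda$, while the counts themselves average $\lambda$.

## APPENDIX

We first record the one property of the ensemble that the proof needs. Fix a cell $\mathbf a$, and put $u=n_1(\mathbf a)$ and $v=n_2(\mathbf a)$. Generate $e_1$ by drawing $h$ patterns without replacement. Each draw lands in the cell with probability $2^{-K}$. Given that one draw lands there, any other does so with probability $(2^{N-K}-1)/(2^N-1)\le2^{-K}$. Summing over the $h$ draws, and over the $h(h-1)$ ordered pairs of distinct draws, gives

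$$E(u)=\lambda,\qquad E\big(u(u-1)\big)\le\lambda^2 . \tag{1}$$

The count $v$ is an independent copy of $u$.

**Theorem.** *$1-\lambda\le E(d(\nu_1,\nu_2))\le1/\sqrt{2\lambda}$, and consequently parts 1 and 2 above hold.*

**Proof.** Let $w=u+v-2uv$. By (1) and independence, $E(w)=2\lambda-2\lambda^2$. Since $u$ and $v$ are nonnegative integers, $\min(u,v)\le uv$. Hence

$$
\begin{aligned}
|u-v|&=u+v-2\min(u,v)\;\ge\;w,\\
(u-v)^2&=w+u(u-1)+v(v-1).
\end{aligned}
$$

Taking expected values and using (1),

$$2\lambda-2\lambda^2\;\le\;E|u-v|\;\le\;\sqrt{E\big((u-v)^2\big)}\;\le\;\sqrt{E(w)+2\lambda^2}\;=\;\sqrt{2\lambda}.$$

Sum over the $2^K$ cells and divide by $2h=2\lambda\cdot2^K$ to obtain

$$1-\lambda\;\le\;E\big(d(\nu_1,\nu_2)\big)\;\le\;\frac1{\sqrt{2\lambda}} .$$

Finally, $\lambda=2^{(\beta-\alpha)N}$ tends to 0 if $\alpha_o>\beta_o$ and to $\infty$ if $\alpha_o<\beta_o$. Since $0\le d\le1$, parts 1 and 2 follow. ∎
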